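\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[all]{xy}

\newcommand{\Fin}{F_{\mathrm{in}}}
\newcommand{\Fout}{F_{\mathrm{out}}}
\newcommand{\Finit}{F_{\mathrm{init}}}
\newcommand{\Loss}{\mathcal L}
\newcommand{\Lcond}{\mathcal L_{\mathrm{cond}}}
\newcommand{\Lkill}{\mathcal L_{\mathrm{kill}}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\hgt}{\mathrm{ht}}
\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{example}{Example}

\title{The Price of Stability in Non-Acyclic Generative Flow Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

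\begin{document}
\maketitle

\begin{abstract}
A loss for generative flows is stable if adding a $0$-flow, such as a cycle, never decreases it. Brunswic et al.\ built stable losses for a fixed training measure and left the case of trajectory balance open. We determine what stability costs. Among edgeflows of total mass at most $T$, separating exact flows from those with sampling error $\eps$ takes, in the worst case, $\Theta(T/\eps)$ queries to the model with the best loss and $\Theta((T/\eps)^2)$ queries with the best stable loss. The lower bound assumes nothing about the form of the loss or the way states are sampled. It is attained by a new stable loss, an effective conductance, whose error bound does not involve the number of states. We also show that no stable trajectory balance loss exists, even for small flows.
\end{abstract}

\section{Introduction}

GFlowNets \citep{bengio2021} sample proportionally to a reward by learning a flow on a directed acyclic graph. \citet{brunswic2024} extended them to graphs with cycles and to measurable spaces. They observed that the usual losses can be lowered by pushing flow around cycles, which lengthens the sampled paths, and they called a loss \emph{stable} when this cannot happen. They constructed stable Flow-Matching (FM) and Detailed Balance (DB) losses. They found no stable version of Trajectory Balance (TB), and suggested that TB may be stable for small flows.

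Their stable losses integrate a local error against a training measure that does not depend on the model. Such losses control the sampling error \citep{brunswic2025,brunswic2026}, but on a graph the constant in these bounds grows like the number of states. This is prohibitive on the Cayley graphs that motivate the theory. The usual remedy is to draw the training states from the model itself. The training measure then moves when a cycle is added, and we will see that stability is lost.

Can a loss be stable, detect sampling errors, and be as cheap to evaluate as an unstable one? We show that it cannot, and we find the exact order of the overhead: stability squares the cost.

\paragraph{Main Contributions \& Outline of the Paper}
1) Section~\ref{sec:instability} shows that no TB loss is stable, and that the known stable FM losses become unstable when their paths are drawn from the model.
2) Section~\ref{sec:conductance} defines a loss which is estimated by one short random walk, is stable although the walk depends on the model, and bounds the sampling error on any Polish state space.
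3) Section~\ref{sec:cost} contains the main result, a quadratic lower bound on the cost of every stable loss, which this loss attains.
Appendix~\ref{app:extra} extends the lower bound and Appendix~\ref{app:proofs} contains the proofs.

\section{Background: Generative Flows and Stability}

We follow \citet{brunswic2024}. Let $S=S^*\cup\{s_0,s_f\}$, where $S^*$ is a Polish space, for instance the set of inner states of a finite directed graph. An \emph{edgeflow} $F$ is a finite non-negative measure on the transitions $s_0\to S^*$, $S^*\to S^*$ and $S^*\to s_f$. On a graph it is carried by the edges. We write $\|F\|$ for its total mass, $F^*$ for its restriction to $S^*\times S^*$, and consider the following measures on $S^*$:
\[
\Finit=F(s_0\to\cdot),\qquad \Fin=F(S\to\cdot),\qquad \Fout=F(\cdot\to S),\qquad D=\Fin-\Fout .
\]
We call $D$ the \emph{defect}. An edgeflow is a \emph{flow} if $D=0$, and an \emph{$R$-edgeflow} if $F(\cdot\to s_f)$ equals the reward $R$. An \emph{$R$-flow} is both. A \emph{$0$-flow} is a flow with null reward, and hence with null initial flow. The indicator $\mathbf 1_\omega$ of a directed cycle $\omega$ is an example. Except for $0$-flows, we assume that
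\[
I:=\Finit(S^*)>0\qquad\text{and}\qquad Z:=R(S^*)>0 .
\]

The \emph{sampler} starts at $s_0$, follows the forward policy $\pi_f$ obtained by normalizing the outgoing flow, and returns the last state $s_\tau$ before $s_f$. Let $\err(F)$ be the total variation distance between the law of $s_\tau$ and $R/Z$, where failing to reach $s_f$ counts as an extra outcome. An $R$-flow satisfies $\err(F)=0$ and $\EE(\tau)\le\|F\|/Z-1$ \citep[Theorem~2]{brunswic2024}. Equality holds for positive flows on finite graphs in which every state lies on a path from $s_0$ to $s_f$ \citep{morozov2025}. A bound on the mass is thus a budget on the sampling time.

\begin{defi}[Stability, \citealp{brunswic2024}]
A loss $\Loss$ of one or several edgeflows is stable if $\Loss(F_1+F_0,\dots,F_p+F_0)\ge\Loss(F_1,\dots,F_p)$ for every $0$-flow $F_0$.
\end{defi}

DB and TB losses take two arguments. On a finite graph, a \emph{pair} $(F_f,F_b)$ consists of two edgeflows with a common state flow $F_{f,\mathrm{out}}=F_{b,\mathrm{in}}$ and with $F_b(\cdot\to s_f)=R$. The mass $I$ and the policy $\pi_f$ are those of $F_f$, and the backward policy is $\pi_b(s\to s')=F_b(s\to s')/F_{b,\mathrm{in}}(s')$. A pair with positive state flow is \emph{balanced} \citep{malkin2022} if, on every path $s_0\to\cdots\to s_\tau\to s_{\tau+1}=s_f$,
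\begin{equation}\label{eq:tb}
I\prod_{t=0}^{\tau}\pi_f(s_t\to s_{t+1})=R(s_\tau)\prod_{t=0}^{\tau-1}\pi_b(s_t\to s_{t+1}).
\end{equation}

\section{From Trajectories to Conductances}

\subsection{Instability of Losses on Trajectories}\label{sec:instability}

\paragraph{Trajectory Balance}
FM and DB become stable when ratios are replaced by differences. No change of this kind works for TB, because the obstruction lies in condition~\eqref{eq:tb} itself.

\begin{theo}[No stable TB loss]\label{theo:tb}
Consider a finite graph that carries a positive $R$-flow, and in which some edge lies both on a cycle and on a simple path from $s_0$ to $s_f$. For every $R$-flow $K$, there are unbalanced pairs $(F_f,F_b)$ arbitrarily close to $(K,K)$, and arbitrarily small $0$-flows $F_0$, such that $(F_f+F_0,F_b+F_0)$ is balanced.

Hence no non-negative loss that vanishes exactly on balanced pairs is stable.
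\end{theo}

One may take $K$ of minimal mass, so restricting to small flows does not help. Allowing the loss to vanish on more pairs does not help either.

\begin{example}\label{ex:tb}
Take the edges $s_0\to x$, $x\to y$, $x\rightleftarrows y'$, $y\to s_f$ and $y'\to s_f$, with $R(y)=1-\eta$ and $R(y')=\eta$. For $c>0$, define the $R$-edgeflow $F$ by
\[
F(s_0\to x)=1,\quad F(x\to y)=2(1-\eta),\quad F(x\to y')=2\eta+c,\quad F(y'\to x)=0,
\]
and let $F_0$ equal $c$ on the cycle $x\rightleftarrows y'$. Halving the two edges leaving $x$ turns $F+F_0$ into an $R$-flow, and changes neither its forward nor its backward policy. So a stable non-negative loss that depends only on $(I,\pi_f,\pi_b)$ and vanishes on $R$-flows must vanish at $F$. Yet $\err(F)=(1-\eta)c/(2+c)$ can be arbitrarily close to $1$.
\end{example}

\paragraph{Self-Training}
The stable FM loss of \citet[Example~1]{brunswic2024} has the form
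\[
\Loss(F)=\EE\sum_{t=1}^{\tau}\ell\big(\Fin(s_t),\Fout(s_t)\big),
\]
where $\ell\ge0$ vanishes exactly on the diagonal. Its stability is proved for a fixed law of paths. If the paths are drawn from the sampler of $F$, no loss of this form is stable.

\begin{example}[The ladder]\label{ex:ladder}
Let $F$ be carried by the solid edges below, with value $1$ unless indicated. Let $F_0$ equal $1$ on each dotted cycle $a_i\rightleftarrows b_i$.
\[
\xymatrix{
s_0\ar[r] & a_1\ar[r]\ar@{<.>}[d] & \cdots\ar[r] & a_k\ar[r]\ar@{<.>}[d] & u\ar[r]^{1/2} & s_f\\
s_f & b_1\ar[l] & \cdots\ar[l] & b_k\ar[l] & v\ar[l] & s_0\ar[l]_{0}
}
\]
Only $u$ and $v$ have a defect, and $v$ is never visited. The sampler of $F$ always reaches $u$. Under $F+F_0$, the probabilities $\alpha_i,\beta_i$ of reaching $u$ from $a_i,b_i$ satisfy
\[
2\alpha_i=\alpha_{i+1}+\beta_i,\qquad 2\beta_i=\beta_{i-1}+\alpha_i,\qquad \alpha_{k+1}=1,\qquad\beta_0=0 .
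\]
Thus $\alpha_i=\frac{i+1}{k+2}$ and $\beta_i=\frac{i}{k+2}$, so that $\Loss(F+F_0)=\frac{2}{k+2}\Loss(F)<\Loss(F)$.
\end{example}

The $0$-flow leaves the defect unchanged, but hides it by turning straight motion into diffusion. The lower bound of Section~\ref{sec:cost} is built on this effect.

\subsection{A Stable Self-Sampled Loss}\label{sec:conductance}

In an undirected network, adding conductance cannot make a target harder to reach from a source whose own edges are unchanged. This is Rayleigh's monotonicity law \citep{doyle1984}. We therefore forget the orientations, drop the edges to the sink, and join each state to a new state $\dagger$ with a conductance equal to its absolute defect. On $V=S^*\cup\{s_0,\dagger\}$, set
\begin{equation}\label{eq:network}
C=\delta_{s_0}\otimes\Finit+F^*+|D|\otimes\delta_\dagger,\qquad C+C^\top=m\otimes P .
\end{equation}
Here $C^\top$ is $C$ with its coordinates exchanged, $m$ is the marginal of $C+C^\top$, and $P$ is a Markov kernel.

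\begin{defi}[Conductance loss]
$\Lcond(F)$ is the probability that the chain with kernel $P$ started at $s_0$ reaches $\dagger$ before returning to $s_0$.
\end{defi}

On a graph, the walk moves from $s$ to $s'\ne s_f$ with weight $F(s\to s')+F(s'\to s)$, and reports an error with weight $|\Fin(s)-\Fout(s)|$. One excursion gives an unbiased estimate of the loss with values in $\{0,1\}$.

\begin{theo}\label{theo:cond}
The conductance loss has the following properties.
\begin{enumerate}[(a)]
\item It is stable and vanishes on flows. On a finite graph, if every state is reachable from $s_0$ through edges where $F>0$, then $\Lcond(F)=0$ only if $F$ is a flow.
\item An excursion makes at most $2\|F\|/I$ visits to $S^*$ in expectation.
\item Every $R$-edgeflow satisfies
\begin{equation}\label{eq:certificate}
\err(F)\le\Big(1-\frac IZ\Big)^{+}+\sqrt{\Big(1+\frac{\|F\|}{I}\Big)\Lcond(F)} .
\end{equation}
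\end{enumerate}
\end{theo}

Stability holds here for all $0$-flows, including the acyclic ones of continuous spaces. Bound~\eqref{eq:certificate} involves neither the number of states nor a coverage ratio. Its first term accounts for reward that the model has not discovered.

\section{The Cost of Stable Losses}\label{sec:cost}

\subsection{Training Losses as Query Algorithms}

A \emph{problem} is a finite graph with a prescribed initial flow and reward, normalized so that $I=Z=1$. Let $\mathcal C_T$ be the set of edgeflows with this initial flow, this reward and $\|F\|\le T$. A \emph{query} at a state $s\in S^*$ returns the values of $F$ on all edges entering or leaving $s$. This is the information needed for one term of an FM loss.

An \emph{estimator} is a randomized algorithm that knows the problem, makes adaptive queries at arbitrary states, and returns an integrable real number $X$. Its loss is $\Loss(F)=\EE_F(X)$, and we call the estimator stable if $\Loss$ is. This covers fixed training measures, forward and backward paths, importance weights and regularizations.

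\begin{defi}[Cost]
Fix $T$ and $\eps$. Let $q$ and $\sigma^2$ be the suprema over $\mathcal C_T$ of the expected number of queries and of the variance of $X$. Let
\[
\Delta=\inf\{\Loss(F):F\in\mathcal C_T,\ \err(F)\ge\eps\}-\sup\{\Loss(H):H\in\mathcal C_T\text{ is a flow}\}.
\]
The \emph{cost} of the estimator is $q\,(1+\sigma^2/\Delta^2)$ if $\Delta>0$ and $\sigma<\infty$, and $+\infty$ otherwise.
\end{defi}

The cost is the number of queries in a batch large enough for the noise to fall below the gap between wrong samplers and exact flows. It does not change when the loss is rescaled or shifted.

\subsection{Stability Squares the Cost}

\begin{theo}[Price of stability]\label{theo:main}
Let $0<\eps\le1/2$ and $T\ge64$, and set $c=10^{-9}$.
\begin{enumerate}[(a)]
\item Every problem has an estimator of cost at most $4T/\eps$, and a stable estimator of cost at most $9(T/\eps)^2$.
\item There is $N_0$, polynomial in $T/\eps$, such that for every $N\ge N_0$ the complete directed graph on $N$ inner states, with loops, carries a problem on which
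\[
\text{every estimator costs at least } c\,\frac T\eps,\qquad
\text{every stable estimator costs at least } c\,\Big(\frac T\eps\Big)^2 .
\]
\end{enumerate}
\end{theo}

The lower bound uses a randomized ladder with many rails, each of length of order $k\approx T/\eps$. An exact flow $H$ follows the rails. A faulty edgeflow $F$ diverts half of them at their midpoints and has sampling error $\eps$. Following a rail finds the fault in $O(k)$ queries.

We then add a $0$-flow $F_0$ of rungs, which join at random rails running in both directions. A stable loss has to penalize $F+F_0$ at least as much as $F$, so it has to tell $F+F_0$ from the flow $H+F_0$. Rails and rungs now look alike. We prove that every exploration, however it branches or backtracks, advances only diffusively and needs $\Omega(k^2)$ queries to reach a midpoint.

The proof uses stability only for acyclic $F$ and for $\|F_0\|\le\|F\|$. It does not rely on large circulations. It also shows that the square root and the factor $\|F\|$ in \eqref{eq:certificate} cannot be improved by any stable loss of comparable cost.

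\begin{cor}\label{cor:sharp}
On the problem of Theorem~\ref{theo:main}(b), consider a stable estimator with values in $[0,1]$ whose loss vanishes on flows. Then
\[
\inf\{\Loss(F):F\in\mathcal C_T,\ \err(F)\ge\eps\}\le\frac4c\cdot\frac qT\cdot\frac{\eps^2}{T}.
\]
For $\Lcond$, one has $q\le2T$ and this infimum is at least $\eps^2/(T+1)$.
\end{cor}

\section{Conclusion and Discussion}

The stable losses of \citet{brunswic2024} have no counterpart for trajectory balance. They can be improved so that their cost no longer depends on the size of the state space. The improvement stops at the square of the cost of an unconstrained loss.

\subsection{Related Works}

\citet{brunswic2024} prove that divergence-based losses, including TB losses of that form, are unstable. \citet{brunswic2026} shows that ratio-based FM losses do not bound the sampling error, and that freezing the backward policy does not restore stability. These results concern given families of losses, whereas Theorems~\ref{theo:tb} and~\ref{theo:main} make no assumption on the formula. \citet{brunswic2025} and \citet[Theorem~3]{brunswic2026} bound the sampling error by stable losses with a fixed training measure. On acyclic graphs, \citet{hu2026} bound it by the usual losses and a coverage ratio. The unconstrained estimator in Theorem~\ref{theo:main}(a) is derived from the sampler with virtual terminal flow of \citet{brunswic2025}.

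\citet{morozov2025} find experimentally that a regularized unstable loss can sample better than a stable one. Theorem~\ref{theo:main} establishes a worst-case disadvantage of stability itself, though we do not claim that it explains their experiments.

The Dirichlet principle and Rayleigh monotonicity are classical \citep{doyle1984,lyons2016}, as is the relation between resistance and commute time \citep{chandra1989}. Comparisons between a non-reversible chain and its symmetrization appear in \citet{gaudilliere2014}. Hiding a layered structure in a randomly labelled, locally tree-like graph is a standard method for query lower bounds \citep{goldreich2002,childs2003}. \citet{cai2023} give query lower bounds for estimating effective resistances in terms of the size of the graph. Our construction has the additional requirement that all the hiding be done by a $0$-flow of mass at most $\|F\|$.

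\subsection{Limitations}

First, the cost measures how hard a loss is to evaluate. It is not a bound on the number of gradient steps. We treat the loss as a function of the edgeflow, including its dependence through the sampled states. A scheme that freezes the training measure anew at each step does not minimize a single stable loss, and Theorem~\ref{theo:main} does not restrict it.

Second, the upper bounds of Theorem~\ref{theo:main} assume $I=Z$. Otherwise the first term of \eqref{eq:certificate} has to be controlled separately. We have not studied the optimization of $\Lcond$ and report no experiments.

Third, in Theorem~\ref{theo:tb} the reward constraint is imposed through the backward flow, as usual for TB. If it is also imposed on $F_f$, the proof needs the state where the path takes its first edge of the cycle to have null reward, as in Example~\ref{ex:tb}.

Finally, the lower bound is a worst-case statement and its constant is not optimized. On graphs of bounded degree we prove it only up to a squared logarithm.

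\appendix

\section{Extra Theoretical Results}\label{app:extra}

The lower bound also applies to losses of DB type, and does not depend on the graph being dense. Both statements are proved in Appendix~\ref{app:extensions}.

\begin{prop}[Losses on pairs]\label{prop:pairs}
Theorem~\ref{theo:main}(b) holds for losses on pairs $(F_f,F_b)$ of elements of $\mathcal C_T$. Here a query returns both edgeflows around a state, the error is that of $F_f$, and the flows are the pairs $(H,H)$.
\end{prop}

\begin{prop}[Bounded degree]\label{prop:degree}
There is $c'>0$ such that the following holds for $\eps\le1/2$, $T\ge64$ and $T/\eps$ large enough. On some problem in which every inner state has at most two parents and two children in $S^*$, every stable estimator costs at least $c'(T/\eps)^2/\log^2(T/\eps)$.
\end{prop}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{theo:tb}}

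Taking a convex combination with a positive $R$-flow, we may assume that $K$ is positive. Let $\omega$ be a cycle and $\gamma$ a simple path from $s_0$ to $s_f$ that share an edge. Let $e'$ be the first edge of $\gamma$ in $\omega$, let $x\in S^*$ be its origin, and let $e\notin\omega$ be the edge of $\gamma$ entering $x$. For $\eta>0$, set $F_0=\eta\mathbf 1_\omega$, $H=K+F_0$ and
\[
F_f=K+\eta\,H\,\mathbf 1_{\{\text{edges leaving }x\}},\qquad
F_b=K+\eta\,H\,\mathbf 1_{\{\text{edges entering }x\}} .
\]
Since $K$ and $H$ are flows, $(F_f,F_b)$ is a pair. As $\eta\to0$, it tends to $(K,K)$ and $F_0$ tends to $0$.

For a positive pair, the common state flow cancels in \eqref{eq:tb}. The ratio of the two sides is therefore the product of $F_f/F_b$ over the edges of the path. For $(F_f+F_0,F_b+F_0)$, each departure from $x$ contributes $1+\eta$ and each arrival at $x$ contributes $(1+\eta)^{-1}$, so this pair is balanced. For $(F_f,F_b)$ and the path $\gamma$, which visits $x$ once, the ratio is
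\[
\frac{1+\eta H(e')/K(e')}{1+\eta H(e)/K(e)}=\frac{1+\eta+\eta^2/K(e')}{1+\eta}>1 .
\]
So $(F_f,F_b)$ is not balanced. \qed

\subsection{Proof of Theorem~\ref{theo:cond}}

\begin{lemma}\label{lem:occupation}
Let $Q$ be a sub-Markov kernel on $S^*$ and $\nu$ a finite measure with $\Finit+\nu Q\le\nu$. Then $\sum_{t\ge0}\Finit Q^t\le\Finit+\nu Q$.
\end{lemma}

\begin{proof}
The partial sums satisfy $\mu_0=0$ and $\mu_{j+1}=\Finit+\mu_jQ$. By induction, $\mu_j\le\Finit+\nu Q\le\nu$.
\end{proof}

For bounded measurable $g,g':V\to\mathbb R$, let
\[
\mathcal E(g,g')=\int\big(g(x)-g(y)\big)\big(g'(x)-g'(y)\big)\,dC(x,y).
\]
Let $h(x)$ be the probability that the chain $P$ started at $x$ reaches $\dagger$ before $s_0$, so that $h(s_0)=0$ and $h(\dagger)=1$. We include the short proof of the Dirichlet principle in this setting.

\begin{lemma}\label{lem:dirichlet}
$I\,\Lcond(F)=\mathcal E(h,h)=\min\{\mathcal E(g,g):g(s_0)=0,\ g(\dagger)=1\}$.
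\end{lemma}

\begin{proof}
We have $Ph=h$ on $S^*$, $Ph(s_0)=\Lcond(F)$ and $m(\{s_0\})=I$. For every $g$ with the stated boundary values,
\[
\mathcal E(g,h)=\int\big(g(x)-1\big)\big(h(x)-h(y)\big)\,d(C+C^\top)=\int(g-1)(h-Ph)\,dm=I\,\Lcond(F).
\]
This applies in particular to $g=h$. Hence $\mathcal E(g,g)=\mathcal E(h,h)+\mathcal E(g-h,g-h)$.
\end{proof}

Next we define the \emph{killed sampler}. Put $m_+=\Fout+D^+$, so that $m_+\ge\Fin$, and define a kernel $\pi_+$ by
\[
m_+\otimes\pi_+=F^*+R\otimes\delta_{s_f}+D^+\otimes\delta_\dagger .
\]
The killed sampler moves from $s_0$ according to $\Finit/I$, then follows $\pi_+$ until it reaches $s_f$ or $\dagger$. It is the usual sampler, sent to $\dagger$ at each state with probability $dD^+/dm_+$. Let $\Lkill(F)$ be the probability that it ends at $\dagger$.

\begin{lemma}\label{lem:killed}
The killed sampler makes at most $\|F\|/I$ visits to $S^*$ in expectation, and
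\[
\err(F)\le\Big(1-\frac IZ\Big)^++\Lkill(F),\qquad \Lkill(F)^2\le\Big(1+\frac{\|F\|}I\Big)\Lcond(F).
\]
\end{lemma}

\begin{proof}
Write $p=\Lkill(F)$, and let $Q$ be the restriction of $\pi_+$ to $S^*$. Then $\Finit+m_+Q=\Fin\le m_+$. By Lemma~\ref{lem:occupation}, $\mu:=\sum_t\Finit Q^t\le\Fin\le m_+$. The expected number of visits is $\mu(S^*)/I\le\|F\|/I$. In particular, the walk ends almost surely.

Let $\rho(A)$ be the probability that it reaches $s_f$ from a state of $A$. The measure $\rho$ has mass $1-p$ and is bounded by the law of $s_\tau$. Since $\mu\le m_+$, we also have $I\rho\le R$. Thus $\min(1,I/Z)\rho$ lies below both the law of $s_\tau$ and $R/Z$, and
\[
\err(F)\le1-(1-p)\min(1,I/Z)\le p+(1-I/Z)^+ .
\]

Let $J$ be $I$ times the expected counting measure of the transitions of the killed sampler, omitting those to $s_f$. From $\mu\le m_+$ we get $J\le C$, and the mass of $J$ is at most $I+\|F\|$. Along a path ending at $\dagger$, the increments of $h$ add up to $1$. By the Cauchy--Schwarz inequality,
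\[
pI\le\int|h(x)-h(y)|\,dJ(x,y)\le\sqrt{(I+\|F\|)\,\mathcal E(h,h)} .
\]
Lemma~\ref{lem:dirichlet} concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:cond}]
(a) Adding a $0$-flow $F_0$ leaves $\Finit$ and $D$ unchanged and replaces $C$ by $C+F_0$. The minimum in Lemma~\ref{lem:dirichlet} therefore cannot decrease. If $D=0$, then $g=\mathbf 1_{\{\dagger\}}$ has zero energy. Conversely, under the reachability assumption, $\mathcal E(h,h)=0$ forces $h=0$ on $S^*$, and then $|D|(S^*)=\mathcal E(h,h)=0$.

(b) Let $\nu$ and $Q$ be the restrictions of $m$ and $P$ to $S^*$. Then
\[
\Finit+\nu Q=\Finit+F^*(S^*\to\cdot)+F^*(\cdot\to S^*)=\nu-|D| .
\]
This measure is at most $\nu$ and has mass at most $2\|F\|$. Apply Lemma~\ref{lem:occupation} and divide by $I$.

(c) Combine the two inequalities of Lemma~\ref{lem:killed}.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:main}}

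\subsubsection*{Upper Bounds}

\begin{lemma}\label{lem:amplify}
Suppose that an estimator takes values in $[0,1]$ and makes at most $q$ expected queries on $\mathcal C_T$. Suppose that its loss vanishes on flows, and is at least $\beta\in(0,1]$ on each $F\in\mathcal C_T$ with $\err(F)\ge\eps$. Then some estimator has cost at most $4q/\beta$, and it is stable if the original one is.
\end{lemma}

\begin{proof}
Make $j=\lceil1/\beta\rceil\le2/\beta$ independent runs, replace each output $X$ by a Bernoulli variable of mean $X$, and return the maximum. The new loss is $1-(1-\Loss)^j$, an increasing function of $\Loss$. Its gap is at least $1-e^{-1}>1/2$ and its variance is at most $1/4$. The cost is thus at most $2jq$.
\end{proof}

Each visit to a state takes one query. By Lemma~\ref{lem:killed}, $\Lkill$ satisfies these hypotheses with $q=T$ and $\beta=\eps$. By Theorem~\ref{theo:cond}, $\Lcond$ satisfies them with $q=2T$ and $\beta=\eps^2/(T+1)$, and is stable. Since $8T(T+1)\le9T^2$, this proves part (a).

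\subsubsection*{The Random Ladder}

Fix an integer $k\ge3$, and set $M=100k^4$ and $w=2\eps/M$. Partition the inner states of the complete graph as
\[
S^*=A\sqcup B\sqcup U\sqcup\{z\},\qquad |A|=|B|=M,\qquad |U|\ge100k^3M .
\]
The initial flow is $w$ on each state of $A$ and $1-2\eps$ on $z$. The reward is $w$ on each state of $B$ and $1-2\eps$ on $z$. Both vanish elsewhere. This defines the problem.

Draw the following objects independently and uniformly.
\begin{itemize}
\item Distinct states $x_{r,t}$, for $1\le r\le M$ and $|t|\le2k$, with $x_{r,-2k}\in A$, $x_{r,2k}\in B$ and all others in $U$. \emph{Rail} $r$ is the path $x_{r,-2k}\to\cdots\to x_{r,2k}$.
\item Signs $d_r\in\{-1,1\}$. The \emph{height} of $x_{r,t}$ is $\hgt(x_{r,t})=d_rt$.
\item For each height $i$ with $|i|<2k$, a permutation $\phi_i$ of the rails. A \emph{rung} goes from the state of height $i$ on rail $r$ to the state of height $i$ on rail $\phi_i(r)$.
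\end{itemize}

Let $H$ have the prescribed initial flow and reward, and value $w$ on each rail edge. It is a flow. Let $F_0$ have value $w$ on each rung. It is a $0$-flow, because the rungs form disjoint cycles. Obtain $F$ from $H$ by replacing, for every even $r$, the edge $x_{r,0}\to x_{r,1}$ with $x_{r,0}\to x_{r-1,1}$.

The edgeflow $F$ is acyclic. Its sampler returns the last state of each odd rail with probability $2w$, and never that of an even rail. Each rail has $4k$ edges and $4k-1$ outgoing rungs. Hence
\begin{equation}\label{eq:size}
\err(F)=\frac{wM}2=\eps,\qquad \|F+F_0\|=\|H+F_0\|\le2+16\eps k .
\end{equation}
Call a state \emph{central} if it lies on a rail and $|\hgt|\le1$. A query at a non-central state has the same answer for $F$ and $H$, and likewise for $F+F_0$ and $H+F_0$.

\begin{lemma}[The center is hidden]\label{lem:hidden}
In each of the following cases, a randomized algorithm queries a central state with probability at most $1/2$, taken over its coins and the ladder:
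\begin{enumerate}[(i)]
\item the input is $H$ and it makes at most $2k-1$ queries;
\item the input is $H+F_0$ and it makes at most $(k-1)^2/2000$ queries.
\end{enumerate}
\end{lemma}

We first prove an analogue of (ii) on infinite trees.

\subsubsection*{Exploration of a Random Tree}

Consider an infinite directed tree whose root has a single edge, outgoing for an \emph{entry} root and incoming for an \emph{exit} root. Every other vertex has two incoming and two outgoing edges. In this subsection, children and ancestors refer to the root, regardless of orientations.

At each non-root vertex, choose independently and uniformly one of the two \emph{pairings} of its incoming edges with its outgoing edges. Declare the edge at the root to be a rail edge. This determines the type of every edge, by the rule that at each non-root vertex one pair consists of rail edges and the other of rungs.

The rail edges form disjoint directed \emph{lines}. Give each line an independent uniform sign. If the line of the root has sign $d$, the root has height $-2kd$ when it is an entry and $2kd$ when it is an exit. The height increases by the sign of the line along a rail edge, and is constant along a rung. A vertex with $|\hgt|=2k$ is an \emph{end}.

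In the \emph{tree game}, the pairings and signs are hidden. A query is either the root of a new independent tree of a chosen kind, or a child of a queried vertex, provided that this child is not an end. The answer tells which children of the queried vertex are ends.

\begin{lemma}\label{lem:chaining}
Let $\mathcal T$ be a fixed subtree consisting of a non-root vertex $v$ and $n$ of its descendants. Suppose that the pairings at its vertices and the signs of the lines meeting it are independent and uniform. Then
\[
\EE\max_{u\in\mathcal T}|\hgt(u)-\hgt(v)|^4\le27^4n^2 .
\]
\end{lemma}

\begin{proof}
Consider a path of $\ell$ edges between two vertices $u,u'\in\mathcal T$. Let $\ell_1,\ell_2,\dots$ be the lengths of its maximal runs of rail edges. Distinct runs lie on distinct lines, as the graph is a tree. Given the pairings, $\hgt(u)-\hgt(u')$ is thus a sum of the $\ell_j$ with independent uniform signs. Its conditional fourth moment is at most
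\[
3\Big(\sum_j\ell_j^2\Big)^2\le3\Big(\sum_j\ell_j\Big)\Big(\sum_j\ell_j^3\Big)\le3\ell\sum_{t=1}^{\ell}\lambda_t^3,
\]
where $\lambda_t$ is the number of consecutive rail edges of the path starting from its $t$-th edge. For $a$ consecutive edges to be rail edges, they must be paired at each of the $a-1$ intermediate vertices. So $\PP(\lambda_t\ge a)\le2^{1-a}$, and $\EE\lambda_t^3\le\sum_{a\ge1}a^32^{-a}=26$. Therefore
\begin{equation}\label{eq:increment}
\EE|\hgt(u)-\hgt(u')|^4\le81\,\ell^2 .
\end{equation}

We now use Kolmogorov's chaining argument, measuring depth from $v$. Let $V_j$ be the set of vertices of $\mathcal T\setminus\{v\}$ whose depth is a multiple of $2^j$ and which start a descending path of $2^j$ vertices in $\mathcal T$. Paths starting at distinct such vertices are disjoint, so $|V_j|\le n2^{-j}$. Also $V_0=\mathcal T\setminus\{v\}$.

Each $u\in V_j$ has an ancestor $p_j(u)$, at distance $2^j$ or $2^{j+1}$, whose depth is a multiple of $2^{j+1}$. This ancestor is either $v$ or an element of $V_{j+1}$. Hence
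\[
\max_{u\in\mathcal T}|\hgt(u)-\hgt(v)|\le\sum_{j:\,2^j\le n}\ \max_{u\in V_j}|\hgt(u)-\hgt(p_j(u))| .
\]
By \eqref{eq:increment}, the $j$-th term has $L^4$ norm at most $(81\cdot4^{j+1}|V_j|)^{1/4}\le3\sqrt2\,(n2^j)^{1/4}$. These norms add up to at most $3\sqrt{2n}/(1-2^{-1/4})\le27\sqrt n$.
\end{proof}

\begin{lemma}\label{lem:game}
A strategy making at most $n$ queries in the tree game queries a vertex with $|\hgt|\le1$ with probability at most $27^4n^2/(k-1)^4$.
\end{lemma}

\begin{proof}
Fix the coins of the strategy. A \emph{gate} is a vertex with $|\hgt|=k$ all of whose strict ancestors have $|\hgt|>k$. Call gates and their descendants \emph{deep}, and all other vertices \emph{shallow}. Heights change by at most $1$ along an edge, so shallow vertices have $|\hgt|>k$.

Consider a modified game in which every query at a deep vertex is answered ``no child is an end'', and the strategy proceeds accordingly. Expose, from the roots downward, the pairings at shallow vertices and the signs of their lines. Call this information $\mathcal G$. It determines the gates and the whole run of the modified game. In particular, it determines for each queried gate $v$ the subtree $\mathcal T_v$ formed by $v$ and its $n_v$ queried descendants, and $\sum_vn_v\le n$.

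Given $\mathcal G$, the pairings at deep vertices are independent and uniform. So are the signs of all lines meeting $\mathcal T_v$, except for the line through $v$, whose sign is known. Reversing all these signs, including the known one, does not change $|\hgt(u)-\hgt(v)|$. The bound of Lemma~\ref{lem:chaining} therefore holds conditionally on $\mathcal G$. By Markov's inequality,
\[
\PP\Big(\exists v:\ \max_{u\in\mathcal T_v}|\hgt(u)-\hgt(v)|\ge k-1\ \Big|\ \mathcal G\Big)\le\sum_v\frac{27^4n_v^2}{(k-1)^4}\le\frac{27^4n^2}{(k-1)^4}.
\]
Outside this event, every deep vertex queried in the modified game has $2\le|\hgt|\le2k-2$. None of its children is an end, so all the modified answers are true. The two games then have the same run, and no vertex with $|\hgt|\le1$ is queried.
\end{proof}

\subsubsection*{Back to the Ladder}

\begin{proof}[Proof of Lemma~\ref{lem:hidden}]
Let $n\le k^2$ be the bound on the number of queries. A state is \emph{seen} once it has been queried or has appeared as an endpoint of a positive edge in an answer. We may assume that the algorithm never queries $z$, a state already queried, or a seen state of $A\cup B$, since it knows those answers.

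Expose the random choices only when an answer needs them. A rail index is \emph{drawn} when we expose the rail of a queried state of $A\cup B$, or a new value of some $\phi_i$ or $\phi_i^{-1}$. There are at most two draws per query. A \emph{collision} is one of the following events.
\begin{enumerate}[(1)]
\item The algorithm queries an unseen state of $U$, and this state lies on a rail. At most $5n$ states are seen, so each query does this with conditional probability at most $4kM/(|U|-5n)$.
\item A draw returns an index drawn before. Each draw is uniform on a set containing all indices not yet drawn, so this has conditional probability at most $2n/(M-2n)$.
\end{enumerate}
The probability that a collision occurs is at most
\[
\frac{4kMn}{|U|-5n}+\frac{4n^2}{M-2n}\le\frac4{99}+\frac4{98}<\frac1{10}.
\]

In case (i), without a collision, each queried rail state is in $A\cup B$ or adjacent on its rail to a state queried earlier. Reaching a central state then takes at least $2k$ queries. This proves (i).

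Consider case (ii) up to the first collision. Queries at unseen states of $U$ return no edge. Each drawn rail has been entered once, and its seen states form an interval. The revealed inner edges thus form a forest, rooted at the queried states of $A\cup B$.

When a seen state of $U$ is queried, exactly one of its edges is known, and the other three lead to distinct unseen states. One of these edges is on the same side, incoming or outgoing, as the known edge, and has the other type. The two on the opposite side are a rail edge and a rung. Listing these two in uniformly random order produces an independent uniform pairing.

Condition on the past and on the absence of a collision at the current query. The signs of the newly drawn rails are then independent and uniform. Given which new neighbors are ends, the new neighbors are uniformly random distinct unseen states: of $A$ for an end reached backward, of $B$ for an end reached forward, and of $U$ otherwise. All positive inner edges carry the same value $w$, so the answer contains nothing else.

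A player of the tree game can therefore simulate the algorithm by drawing the names of the states itself, and the simulation can be coupled with the true run up to the first collision. By Lemma~\ref{lem:game}, a central state is queried with probability at most $\frac1{10}+27^4/2000^2<\frac12$.
\end{proof}

\subsubsection*{Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{theo:main}(b)]
Take $k=\lfloor(T-2)/(16\eps)\rfloor$ and $N_0=1+2M+100k^3M$. Then $k\ge3$ and
\[
k-1\ge\frac{T-18}{16\eps}\ge\frac T{32\eps}.
\]
By \eqref{eq:size}, the edgeflows $F$, $H$, $F+F_0$ and $H+F_0$ belong to $\mathcal C_T$ for every outcome of the ladder.

Consider an estimator of finite cost $\kappa$, and let $a$ be the supremum of its loss over the flows of $\mathcal C_T$. We turn it into a test. Run it $j=\lceil40(1+\sigma^2/\Delta^2)\rceil$ times independently, and accept if the average is less than $a+\Delta/2$. If this would take more than $410\kappa$ queries, stop and reject.

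On any input in $\mathcal C_T$, the average deviates from the loss by $\Delta/2$ or more with probability at most $4\sigma^2/(j\Delta^2)\le1/10$. The expected number of queries is at most $jq\le41\kappa$, so the test is stopped with probability at most $1/10$. It therefore accepts each flow of $\mathcal C_T$ with probability at least $8/10$, and each element of $\mathcal C_T$ of loss at least $a+\Delta$ with probability at most $1/10$.

Since $\err(F)=\eps$, we have $\Loss(F)\ge a+\Delta$. The acceptance probabilities of $H$ and $F$ thus differ by at least $7/10$. With the same coins, the two runs agree unless the run on $H$ queries a central state. Lemma~\ref{lem:hidden}(i) gives $410\kappa>2k-1$, hence $\kappa\ge cT/\eps$.

If the estimator is stable, then also
\[
\Loss(F+F_0)\ge\Loss(F)\ge a+\Delta,
\]
while $H+F_0$ is a flow. The same comparison for these two inputs, with Lemma~\ref{lem:hidden}(ii), gives $410\kappa>(k-1)^2/2000$. Hence
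\[
\kappa\ge\frac{(T/\eps)^2}{410\cdot2000\cdot32^2}\ge c\Big(\frac T\eps\Big)^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
Let $\beta$ be the infimum. If $\beta>0$, Lemma~\ref{lem:amplify} and Theorem~\ref{theo:main}(b) give $c(T/\eps)^2\le4q/\beta$. The statement on $\Lcond$ follows from Theorem~\ref{theo:cond}.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:pairs} and~\ref{prop:degree}}\label{app:extensions}

\begin{proof}[Proof of Proposition~\ref{prop:pairs}]
Passing from $H$ to $F$ changes no outgoing flow, so $\Fout=H_{\mathrm{in}}$ and $(F,H)$ is a pair. Repeat the proof of Theorem~\ref{theo:main}(b) with $(F,H)$ and $(H,H)$ in place of $F$ and $H$. A query to $(H,H)$ or $(H+F_0,H+F_0)$ reveals no more than a query to its first component, so Lemma~\ref{lem:hidden} still applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:degree}]
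Choose an integer $b=O(\log(T/\eps))$ such that $2^b$ states suffice for the ladder whenever $k\le T/\eps$. Set $k=\lfloor(T-2)/(32b\eps)\rfloor$, which is at least $3$ for $T/\eps$ large.

Remove the inner edges of the complete graph on $2^b$ states. Attach to each state a binary tree of depth $b$ directed away from it and another directed toward it, with leaves indexed by the original states. Identify leaf $y$ of the outgoing tree of $x$ with leaf $x$ of the incoming tree of $y$. The new graph has the required degrees, and each edge $x\to y$ corresponds to a path of $2b$ edges.

Routing edgeflows along these paths is a linear map. It creates no defect at the new states, and preserves the defect at the original states and the law of $s_\tau$. It therefore preserves flows, $0$-flows and the sampling error. The routed ladder has mass at most $2+32b\eps k\le T$. Finally, a query at any state of the new graph can be answered with one query to the original edgeflow. The proof of Theorem~\ref{theo:main}(b) thus gives $410\kappa>(k-1)^2/2000$ for every stable estimator of cost $\kappa$.
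\end{proof}

\end{document}
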